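# THE PRICE OF TANGENT INFORMATION IN SECANT CORRECTORS FOR UNDERDETERMINED SYSTEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Walker and Watson asked for secant updates that acquire tangent information during the corrector steps of a continuation method. We show what such information must cost. Consider $n$ equations in $n+m$ unknowns, $m\ge1$, with a full-rank Jacobian that is Hölder continuous with exponent $p$. Suppose a deterministic method, using one initial Jacobian and one function value per step, keeps its tangent error of the order of the $\beta$th power of its solution error, where $0<\beta<p$. We prove that its worst-case order of convergence is at most the root $t>1$ of
$$t^n\,[\,t-1+\beta(t^m-1)\,]=p.$$
When $\beta(1+\beta)^{n+m}\le p$, a rank-one secant method that singles out no columns attains this order locally, in exact arithmetic. When the whole Jacobian is required to the same accuracy, we determine the optimal order for every $\beta\in(0,p)$.

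**Key words.** underdetermined systems, secant updates, normal flow algorithm, continuation methods, tangent space, order of convergence, lower bounds

**AMS(MOS) subject classifications.** 65H10, 65H20, 65Y20

## 1. Introduction.

Throughout, $n$ and $m$ are positive integers and $\bar n=n+m$. Euclidean norms and the induced matrix norms are written $|\cdot|$. The null space and pseudo-inverse of a matrix $B$ are $\mathbf N(B)$ and $B^+$. The letter $C$ denotes a constant, independent of the iteration index, which may change from line to line. Arithmetic is exact.

The corrector in a continuation method has to return to the solution set, and the next predictor step needs the tangent there. We therefore consider the following problem.

**PROBLEM 1.1.** *Given $F:\mathbf R^{\bar n}\to\mathbf R^n$ and a point $x_0$ with $F(x_0)\ne0$, find a zero $x_*$ of $F$ together with the tangent space $\mathbf N(F'(x_*))$.*

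Our hypothesis is that of Walker and Watson [15], with the bound on $F'$ made explicit.

**HYPOTHESIS 1.2.** *$F$ is differentiable on an open convex set $\Omega$ containing the ball of radius $\eta$ about $x_0$. There are constants $p\in(0,1]$, $\gamma$, $\mu$, $M$ such that, for $x,y\in\Omega$, the matrix $F'(x)$ has rank $n$ and*
$$|F'(x)-F'(y)|\le\gamma|x-y|^p,\qquad |F'(x)^+|\le\mu,\qquad |F'(x)|\le M.$$

It is proved in [15] that the normal flow iteration $x_{k+1}=x_k-B_k^+F(x_k)$ converges locally and $q$-superlinearly when $B_k$ is maintained by suitable least-change secant updates. The approximate tangent space $\mathbf N(B_k)$ need not converge to the true one. As observed in [15, §4], the first Broyden update never changes it. The second Broyden update does change it, but favors $n$ particular columns and behaved erratically in the tests reported there. That paper closes by asking for an update that gathers tangent information on corrector steps as well as predictor steps, treats all columns alike, and keeps the iterates under control.

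We ask how well the corrector part of this request can be met by any method at all.

**DEFINITION 1.3.** *A corrector is a deterministic rule that receives $x_0$, $F(x_0)$, $F'(x_0)$ and names a point $x_1$. For $k=1,2,\dots$, it then receives $F(x_k)$ and names a matrix $B_k\in\mathbf R^{n\times\bar n}$ of rank $n$ and a point $x_{k+1}$. The points $x_0,x_1,\dots$ are distinct.*

A corrector has unlimited memory and need not be continuous in its data. Its matrices need not satisfy secant equations. Finite differences and line searches are allowed, with each evaluation point counted as an iterate.

If $x_k\to x_*$ and $F(x_*)=0$, we set
$$d_k=|x_k-x_*|,\qquad E_k=|B_k-F'(x_*)|,\qquad R=\limsup_{k\to\infty}\,\bigl(\log(1/d_k)\bigr)^{1/k},$$
and call $R$ the *order*. The *tangent error* $\theta_k$ is the sine of the largest angle between $\mathbf N(B_k)$ and $\mathbf N(F'(x_*))$. Note that $\theta_k\le\mu E_k$.

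For $\beta\ge0$, let $t_\beta$ be the unique root greater than one of
$$t^n\,[\,t-1+\beta(t^m-1)\,]=p. \tag{1.1}$$
For $0<\beta<p$, let $t_\beta^*=\min\{t_\beta,(p/\beta)^{1/\bar n}\}$.

**THEOREM 1.4.** *Let $0<\beta<p$.*

*(i) For every corrector there are problems satisfying Hypothesis 1.2, with fixed constants and arbitrarily small $|F(x_0)|$, on which the following holds. If the iterates converge to a zero and $\theta_k=O(d_k^\beta)$, then $R\le t_\beta$. If moreover $E_k=O(d_k^\beta)$, then $R\le t_\beta^*$.*

*(ii) There is a corrector, depending on $p$ and $\beta$ and using a rank-one secant update, with the following property. If Hypothesis 1.2 holds and $|F(x_0)|$ is small enough in terms of its constants, $n$, $m$, and $\beta$, then the iterates converge to a zero, $|x_{k+1}-x_k|\le4\mu|F(x_k)|$, and*
$$\theta_k+E_k=O(d_k^\beta),\qquad R=\lim_{k\to\infty}\frac{\log d_{k+1}}{\log d_k}=t_\beta^*.$$

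At $u=(p/\beta)^{1/\bar n}$, the left side of (1.1) equals $p+u^n(u-1-\beta)$. Hence
$$t_\beta^*=t_\beta\quad\text{if and only if}\quad\beta(1+\beta)^{\bar n}\le p. \tag{1.2}$$
The theorem thus gives the optimal order for every $\beta\in(0,p)$ when the Jacobian is wanted, and in the range (1.2) when only the tangent is wanted. Across that range $t_\beta$ decreases from the root of $t^n(t-1)=p$ to the root of $t^{\bar n}(t-1)=p$.

For $p=1$, these two roots are the classical orders of the sequential secant method in $n$ and $\bar n$ variables with points in general position; see Tornheim [13], Barnes [2], and [12]. The optimality of such methods was studied by Jankowska [7]. Brent, Winograd, and Wolfe [3] bounded the order of general iterations for a single smooth equation. We claim no novelty for the endpoint orders. Our contribution is the exact trade-off between them.

The theory of [15] has been extended by Martínez [10] and by Vater and Borzì [14]. Explicit superlinear rates are given by Lin, Ye, and Zhang [8] for the square Broyden methods, and by Liu and Luo [9] for randomized updates of the Gram matrix of a nonsquare system. It is classical that uniformly independent steps make Broyden's matrices converge to the Jacobian [11], and Carlsson and Cary [4] use spanning steps for the same purpose. These results concern particular methods. We know of no earlier bound on the order of an arbitrary method in terms of the accuracy of its tangents or Jacobians.

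In §2 we state an inequality between solution errors and tangent errors and deduce Theorem 1.4(i). In §3 we give the algorithm and prove Theorem 1.4(ii). In §4 we discuss examples and limitations. The proof of the inequality is in the Appendix.

## 2. The lower bound.

Put $\delta_k=\min\{1,d_0,\dots,d_k\}$.

**THEOREM 2.1.** *Let a corrector, a point $x_0$, a vector $b\ne0$, a matrix $J\in\mathbf R^{n\times\bar n}$ of rank $n$, and $0<\gamma\le1/(2|J^+|)$ be given. There is an $F$ with $F(x_0)=b$ and $F'(x_0)=J$ that satisfies Hypothesis 1.2 with $\Omega=\mathbf R^{\bar n}$, $\mu=2|J^+|$, $M=|J|+\gamma$, and has the following property. If the iterates converge to a zero $x_*$, then every $d_k$ is positive, and there is a $C$ such that for all $k>\bar n$,*
$$d_k\prod_{i=0}^{m-1}\bigl(\theta_{k+i}+d_{k+i}^p\bigr)\ \ge\ C^{-k^2}\prod_{j=1}^{k-n-1}d_j^p, \tag{2.1}$$
$$E_k+d_k^p\ \ge\ C^{-k}\,\delta_{k-\bar n}^p. \tag{2.2}$$

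The proof is in the Appendix. In logarithms, (2.1) is a budget. An evaluation at distance $d_j$ from $x_*$ yields at most about $p\log(1/d_j)$ digits, which become available $n+1$ steps later. The position and the $m$ tangent directions have to share them.

*Proof of Theorem 1.4(i).* Take $F$ from Theorem 2.1. Its constants do not depend on $b$. Suppose that $x_k\to x_*$ and $\theta_k=O(d_k^\beta)$, and put $a_k=\max\{0,\log(1/d_k)\}$. Since $\beta<p$, (2.1) gives, after enlarging $C$,
$$a_k+\beta\sum_{i=0}^{m-1}a_{k+i}\le p\sum_{j=1}^{k-n-1}a_j+Ck^2,\qquad k\ge1.$$
Fix $t>t_\beta$, multiply by $t^{-k}$, and sum over $1\le k\le K$. With $S_K=\sum_{j=1}^Ka_jt^{-j}$, we obtain
$$\Bigl(1+\beta\,\frac{t^m-1}{t-1}\Bigr)S_K\le\frac{p\,t^{-n}}{t-1}\,S_K+O(1),$$
uniformly in $K$. Because $t>t_\beta$, the coefficient on the left is the larger. So $S_K$ is bounded and $a_k=O(t^k)$. This proves $R\le t_\beta$.

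If also $E_k=O(d_k^\beta)$, then (2.2) and the monotonicity of $\delta_k$ give
$$\log(1/\delta_k)\le(p/\beta)\log(1/\delta_{k-\bar n})+Ck.$$
Hence $\log(1/\delta_k)=O(t^k)$ for every $t>(p/\beta)^{1/\bar n}$, and $R\le t_\beta^*$. □

## 3. A secant algorithm that attains the bound.

The algorithm departs from the usual secant iteration in two ways. Each step aims at a small prescribed residual rather than at zero, which keeps any $n$ consecutive steps independent. Each step also leaves the span of its $n$ predecessors by a small angle, in order to probe one tangent direction. Perturbed right-hand sides are used to protect updates in [1, Chapter 7], and our update is of the projected kind found in [2] and [6]. The essential point here is the size of the probe.

**DEFINITION 3.1.** *An $\epsilon$-schedule consists of positive sequences $\{\rho_k\}_{k\ge-n}$ and $\{\omega_k\}_{k\ge0}$ such that, with $\varphi_k=\rho_{k-n}^p/\omega_{k+m}$ for $k\ge0$,*
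$$\rho_{k+1}\le\epsilon\rho_k,\qquad \omega_{k+1}\le\omega_k\le\epsilon,\qquad\sum_{k\ge0}\varphi_k\le\epsilon,\qquad \rho_k\varphi_k\omega_k\le\epsilon\rho_{k+1}. \tag{3.1}$$

Here $\rho_k$ is the intended residual, $\omega_k$ the intended Jacobian error, and $\varphi_k$ the probing angle.

**ALGORITHM 3.2.** *Given $x_0$ and a schedule with $\rho_0=|F(x_0)|$, set $B_0=F'(x_0)$. Choose an orthonormal basis $e_0,\dots,e_{n-1}$ of $\mathbf R^n$ with $F(x_0)=\rho_0e_0$, and an orthonormal basis $\tau_0,\dots,\tau_{m-1}$ of $\mathbf N(B_0)$. Extend both periodically to all integer indices. Set $s_j=-\rho_jB_0^+e_j$ for $-n\le j<0$.*

*For $k=0,1,\dots$, let $\mathbf W_k=\operatorname{span}\{s_{k-n},\dots,s_{k-1}\}$, and determine*
$$s_k\in\rho_k\varphi_k\tau_k+\mathbf W_k\quad\text{such that}\quad B_ks_k=\rho_{k+1}e_{k+1}-F(x_k),$$
$$x_{k+1}=x_k+s_k,\qquad y_k=F(x_{k+1})-F(x_k),$$
$$B_{k+1}=B_k+\frac{(y_k-B_ks_k)w_k^T}{w_k^Ts_k},$$
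*where $w_k\ne0$ is orthogonal to $\mathbf W_k$ and to $\tau_{k-m+1},\dots,\tau_{k-1}$.*

No coordinates in $\mathbf R^{\bar n}$ are singled out. The only choice made in that space is the basis of $\mathbf N(B_0)$, which for $m=1$ is an orientation of the curve.

**THEOREM 3.3.** *Let Hypothesis 1.2 hold. There are $\epsilon>0$ and $C$, depending only on its constants and on $n$ and $m$, such that Algorithm 3.2 is well-defined for every $\epsilon$-schedule with $\rho_0=|F(x_0)|$. The iterates converge to a zero $x_*\in\Omega$, and*
$$C^{-1}\rho_k\le d_k\le C\rho_k,\qquad E_k\le C\omega_k,\qquad|s_k|\le4\mu|F(x_k)|.$$

*Proof.* The constants in $O(\cdot)$ are independent of $k$, $\epsilon$, and the schedule, and $\epsilon$ is taken small in terms of them. From (3.1),
$$\rho_{k-n}^p\le\varphi_k\omega_k,\qquad\rho_0\le\rho_0^p\le\omega_m\le\epsilon. \tag{3.2}$$
Put $u_j=s_j/\rho_j$, and put $y_j=B_0s_j$ for $j<0$. We show by induction that the first $k$ steps are well-defined and that the following hold.

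(a) $|B_0u_j+e_j|\le2\sqrt\epsilon$ and $|u_j|\le2\mu$ for $-n\le j<k$.

(b) There is a matrix $Z_k$ with $|Z_k|\le2\sum_{0\le j<k}\varphi_j$ such that $s=(B_0^++Z_k)B_0s$ for all $s\in\mathbf W_k$.

(c) $|F(x_k)-\rho_ke_k|\le\sqrt\epsilon\,\rho_k$.

They hold for $k=0$ with $Z_0=0$. Assume them for some $k$, and write $J_k=F'(x_k)$.

We first estimate $B_k-J_k$. By (a), $|x_i-x_j|\le4\mu\rho_j$ for $0\le j\le i\le k$. Thus these points lie in $\Omega$, and
$$|y_j-J_ks_j|=O(\rho_j^{1+p}),\qquad-n\le j<k. \tag{3.3}$$
Also by (a), any $n$ consecutive vectors $B_0u_j$ form a matrix whose inverse has norm at most 2. So for $0\le i\le k$, each $s\in\mathbf W_i$ is a combination of $u_{i-n},\dots,u_{i-1}$ whose coefficient vector has norm at most $2|B_0s|$. The updates ensure that $B_is_j=y_j$ for $i-n\le j<i$. Therefore
$$|(B_i-J_k)s|=O(\rho_{i-n}^p|B_0s|),\qquad s\in\mathbf W_i,\quad0\le i\le k. \tag{3.4}$$

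Let $k-m\le j<k$. If $j\ge0$, write $u_j=\varphi_j\tau_j+u_j'$, where $u_j'\in\mathbf W_j$ and $B_0u_j'=B_0u_j$. The choice of the vectors $w_i$ gives $B_k\tau_j=B_{j+1}\tau_j$ and $B_{j+1}u_j'=B_ju_j'$. By (3.3) and (3.4),
$$\varphi_j(B_k-J_k)\tau_j=(B_{j+1}-J_k)u_j-(B_j-J_k)u_j'=O(\rho_{j-n}^p).$$
Hence $|(B_k-J_k)\tau_j|=O(\omega_{j+m})=O(\omega_k)$. If $j<0$, then $k<m$ and $B_k\tau_j=B_0\tau_j$, so the same bound follows from (3.2). Finally, $\mathbf R^{\bar n}=\mathbf W_k\oplus\mathbf N(B_0)$, with projections of norm $O(1)$. We conclude that
$$|B_k-J_k|=O(\omega_k),\qquad|B_k-B_0|=O(\epsilon). \tag{3.5}$$

We now take the next step. By (3.5), the matrix $[B_ku_{k-n},\dots,B_ku_{k-1}]$ has an inverse of norm $O(1)$. So $u_k=\varphi_k\tau_k+u_k'$, with $u_k'\in\mathbf W_k$, is uniquely determined, and $|u_k|=O(1)$. By (c) and (3.5),
$$|B_0u_k+e_k|\le|B_ku_k+e_k|+O(\epsilon)\le\sqrt\epsilon+O(\epsilon)\le2\sqrt\epsilon.$$
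By (b), $u_k=\varphi_k\tau_k+(B_0^++Z_k)B_0u_k$, so
$$|u_k|\le\epsilon+(\mu+2\epsilon)(1+2\sqrt\epsilon)\le2\mu.$$
This proves (a) for $k+1$, and also shows that $x_{k+1}\in\Omega$.

Let $q$ satisfy $q^TB_0u_k=1$ and $q^TB_0u_j=0$ for $k-n<j<k$. Then $|q|\le2$, and (b) holds with $Z_{k+1}=Z_k+\varphi_k\tau_kq^T$.

Next, (3.4), (3.5), (3.2), and (3.1) give
$$\begin{aligned}|F(x_{k+1})-\rho_{k+1}e_{k+1}|&=|y_k-B_ks_k|\le\rho_k|(B_k-J_k)u_k|+O(\rho_k^{1+p})\\&=O\bigl(\rho_k(\varphi_k\omega_k+\rho_{k-n}^p)\bigr)=O(\epsilon\rho_{k+1}),\end{aligned}$$
which proves (c). The direct sum above shows that $w_k$ is unique up to a factor and that $w_k^Ts_k=\rho_k\varphi_kw_k^T\tau_k\ne0$. Thus $B_{k+1}$ is defined, and the induction is complete.

By (a), the iterates converge to some $x_*\in\Omega$ with $d_k\le4\mu\rho_k$. By (c), they are distinct, $F(x_*)=0$, and $Md_k\ge|F(x_k)|\ge\rho_k/2$. The remaining assertions follow from (a), (3.2), and (3.5). □

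*Proof of Theorem 1.4(ii).* Let $t=t_\beta^*>1$ and $K=(\bar n+2)/(p-\beta)$. Define
$$b_k=t^k+k+K,\qquad\zeta=|F(x_0)|^{1/b_0},\qquad\rho_k=\zeta^{b_k},\qquad\omega_k=\rho_k^\beta,$$
and suppose $\zeta<1$. Then $\rho_{k+1}\le\zeta\rho_k$. The exponent of $\zeta$ in $\varphi_k$ is
$$t^{k-n}(p-\beta t^{\bar n})+(p-\beta)(k+K)-pn-\beta m\ \ge\ (p-\beta)k+1.$$
Its exponent in $\rho_k\varphi_k\omega_k/\rho_{k+1}$ is
$$t^{k-n}\bigl\{p-t^n[t-1+\beta(t^m-1)]\bigr\}+p(k+K-n)-1-\beta m\ \ge\ 1.$$
So this is an $\epsilon$-schedule once $|F(x_0)|$ is small enough. Since $b_{k+1}/b_k\to t$, Theorem 3.3 gives the result. □

*Remark.* When (1.2) holds, these runs satisfy
$$d_k\prod_{i=0}^{m-1}(\theta_{k+i}+d_{k+i}^p)\le C^{k^2}\prod_{j=1}^{k-n-1}d_j^p,$$
because the terms of order $t^k$ in the exponents cancel by (1.1). Thus (2.1) is sharp up to a factor $\exp(O(k^2))$, while its two sides decay doubly exponentially.

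## 4. Some examples and conclusions.

For curve tracking, $m=1$, equation (1.1) becomes
$$t^n(t-1)=\frac p{1+\beta}.$$
In the range (1.2), asking for tangent exponent $\beta$ therefore costs exactly as much as lowering the Hölder exponent from $p$ to $p/(1+\beta)$.

One can also prescribe the order. If $t>1$ and $t^n(t-1)<p\le t^{\bar n}(t-1)$, the largest tangent exponent that a corrector of order $t$ can guarantee is
$$\beta=\frac{p\,t^{-n}-(t-1)}{t^m-1}.$$
Table 1 lists some values.

| $n$ | $m$ | Order $t$ | Best exponent $\beta$ |
|---|---|---|---|
| 1 | 1 | 3/2 | 1/3 |
| 1 | 2 | 3/2 | 2/15 |
| 2 | 1 | 7/5 | 27/98 |
| 2 | 2 | 7/5 | 45/392 |

Table 1. Optimal tangent accuracy $\theta_k=O(d_k^\beta)$ for a Lipschitz Jacobian.

We draw the following conclusions.

1. Corrector steps can supply the tangent, with no additional evaluations and no distinguished columns. No positive tangent exponent can be guaranteed at the full order $t_0$.
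2. In the range (1.2), the whole Jacobian costs no more than the tangent alone. For larger $\beta<p$, we have shown only that the optimal order for the tangent alone lies between $t_\beta^*$ and $t_\beta$.
3. The lower bound concerns the whole class in Hypothesis 1.2. It need not apply when $F$ is known to be smoother or to have a structured Jacobian.
4. We have not studied rounding errors, which small probes amplify, or the interaction of Algorithm 3.2 with a predictor.

## Appendix.

We prove Theorem 2.1. The function $F$ is built while the corrector runs. We then study the values and gradients at $x_*$ of functions that vanish on the data, and approximate this convex set by an ellipsoid. That device is familiar from work on Whitney's extension problem [5], but no extension theorem is needed here.

For a $C^1$ function $f:\mathbf R^{\bar n}\to\mathbf R$ and $0<r\le1$, put
$$[f]=\sup_{x\ne y}\frac{|f'(x)-f'(y)|}{|x-y|^p},\qquad\|f\|_r=\max\{r^{-1-p}\sup|f|,\ r^{-p}\sup|f'|,\ [f]\}.$$
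Write $\|f\|=\|f\|_1$, so that $\|f\|\le\|f\|_r$. Let $\mathbf X$ be the space of functions with $\|f\|<\infty$.

Given distinct points $x_0,\dots,x_k$, let $\mathbf D_k$ be the span of the functionals $f\mapsto f(x_j)$, $0\le j\le k$, and $f\mapsto\partial_if(x_0)$, $1\le i\le\bar n$. Let $\mathbf X_k\subset\mathbf X$ be their common kernel. For $k\ge1$, the uncertainty of the $k$th function value is
$$\sigma_k=\sup\{f(x_k):f\in\mathbf X_{k-1},\ \|f\|\le1\}>0.$$

The first lemma isolates what is new in an evaluation at a given length scale. It allows us to treat clustered points, such as those of a difference quotient.

**LEMMA A.1.** *Let $k\ge1$ and $l\ge0$ be integers, and let $r=2^{-l}$. There are a number $N=N_{k,l}>0$, a functional $L=L_{k,l}$, and a function $g=g_{k,l}\in\mathbf X_{k-1}$, depending only on $l$ and $x_0,\dots,x_k$, such that:*

*(i) the functional $f\mapsto Lf-f(x_k)$ belongs to $\mathbf D_{k-1}$;*

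*(ii) $|Lf|\le CN\bigl([f]+r^{-1-p}\sup_{|x-x_k|\le r}|f(x)|\bigr)$ whenever $[f]<\infty$;*

*(iii) $g(x_k)=N$, $\|g\|\le C$, and $g(x)=0$ for $|x-x_k|\ge r/2$.*

*Here $C$ depends only on $\bar n$ and $p$.*

*Proof.* Let $N>0$ be the norm of $f\mapsto f(x_k)$ on $(\mathbf X_{k-1},\|\cdot\|_r)$. By the Hahn–Banach theorem, this functional has an extension $\tilde L$ of norm $N$ to $(\mathbf X,\|\cdot\|_r)$. The functional $f\mapsto\tilde Lf-f(x_k)$ vanishes on $\mathbf X_{k-1}$, so it lies in $\mathbf D_{k-1}$.

Fix a smooth $\chi_0$ supported in $|x|\le1/2$ with $\chi_0(0)=1$, and let $\chi(x)=\chi_0((x-x_k)/r)$. Then
$$\|\chi f\|_r\le C\Bigl([f]+r^{-1-p}\sup_{|x-x_k|\le r}|f(x)|\Bigr).$$
Indeed, scaling reduces this to $r=1$. In that case Taylor's formula bounds $f'$ on the support of $\chi$ by the right side, and the product rule applies.

Set $Lf=\tilde L(\chi f)$. Then (ii) holds. So does (i), because $\mathbf D_{k-1}$ is preserved by the substitution $f\mapsto\chi f$. For (iii), choose $f\in\mathbf X_{k-1}$ with $f(x_k)=N$ and $\|f\|_r\le2$, and take $g=\chi f$. □

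Functionals act on vector-valued functions componentwise. In a statement with index $k\ge1$, we write $A\lesssim B$ for $A\le C^kB$. The constant is independent of $k$ and of any scale indices, test functions, and test vectors in the statement.

**PROPOSITION A.2.** *With the data of Theorem 2.1, there is an $F$ with $F(x_0)=b$ and $F'(x_0)=J$ that satisfies Hypothesis 1.2 with the stated constants, and on which the run of the corrector has the following properties. For any nonnegative integers $l_1,l_2,\dots$, write*
$$L_j=L_{j,l_j},\qquad v_j=(L_j1,L_jF)\in\mathbf R^{1+n},\qquad\nu_k=\prod_{j=\max(1,k-n)}^k(1+l_j)^{-2}.$$
*Then for every $k\ge1$:*

*(i) $|F(x_k)|\gtrsim\sigma_k$.*

*(ii) The distance from $L_kF$ to $\operatorname{span}\{L_jF:\max(1,k-n+1)\le j<k\}$ is $\gtrsim\nu_k\sigma_k$.*

*(iii) Suppose $k>n$, and define $(\xi_0,\xi)\in\mathbf R\times\mathbf R^n$ by $\det(v_{k-n},\dots,v_{k-1},v)=(\xi_0,\xi)\cdot v$ for all $v$. Then $|\det(v_{k-n},\dots,v_k)|\gtrsim\nu_k\sigma_k|\xi|$.*

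*(iv) For $\mathbf T=\mathbf N(B_k)$ and for $\mathbf T=\mathbf R^{\bar n}$, every $f\in\mathbf X_k$ satisfies*
$$\max_{\tau\in\mathbf T,\,|\tau|=1}|f'(x_k)\tau|\ \lesssim\ \|f\|\max_{\tau\in\mathbf T,\,|\tau|=1}|(F'(x_k)-B_k)\tau|.$$

*Proof.* Start with $G(x)=b+J(x-x_0)$. We repeatedly add to $G$ terms $\alpha wf$, where $w\in\mathbf R^n$, $|w|\le1$, $f\in\mathbf X_0$, and $\|f\|\le1$. The $i$th term has amplitude $\alpha=\gamma5^{-i}$, so the amplitudes after it sum to $\alpha/4$. The limit $F$ has the required value and Jacobian at $x_0$. It satisfies $\sup|F'-J|\le\gamma$, and $F'$ has Hölder constant at most $\gamma$. This gives Hypothesis 1.2.

Three terms are added at each stage $k$, so their amplitudes are $\gtrsim1$. Each term vanishes on all the data already reported. The simulated run is therefore the run on $F$.

*The first term.* When the corrector names $x_k$, choose $f\in\mathbf X_{k-1}$ with $\|f\|\le1$ and $f(x_k)\ge\sigma_k/2$. By varying $w$, we can make the new value $z=G(x_k)$ any point of a ball of radius $\alpha\sigma_k/2$.

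By Lemma A.1(i), the vectors $v_j$ with $j<k$ and the number $L_k1$ are already determined for every choice of scale indices, and $L_kF$ is $z$ plus a determined vector. So each of (i)–(iii) follows if $z$ is far enough from a certain affine hyperplane:

- for (i), any hyperplane through the origin;
- for (ii), the set on which $L_kF$ lies in a fixed hyperplane containing the given span, which has dimension at most $n-1$;
- for (iii), the set on which the determinant vanishes. The determinant is affine in $z$ with gradient $\xi$, and if $\xi=0$ there is nothing to prove.

Give the first hyperplane weight 1. For each tuple of the indices occurring in $\nu_k$, give the other two weight $\nu_k$. The total weight is at most $1+2(\pi^2/6)^{n+1}$.

The points within $c\nu\alpha\sigma_k$ of a hyperplane of weight $\nu$ occupy at most a fraction $Cc\nu$ of the ball. For a small $c>0$ depending only on $n$, some $z$ avoids all these slabs. We report that value, which proves (i)–(iii).

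*The other two terms.* When the corrector names $B_k$, treat the two spaces $\mathbf T$ in turn. Let $U$ be the supremum of $|f'(x_k)\tau|$ over $f\in\mathbf X_k$ with $\|f\|\le1$ and unit vectors $\tau\in\mathbf T$. Choose $f$ and $\tau$ giving at least $U/2$, and choose any unit vector $w$. After adding $\alpha wf$ with a suitable sign, we have
$$|(G'(x_k)-B_k)\tau|\ge\alpha U/2.$$
All later terms use functions in $\mathbf X_k$, so together they change this vector by at most $\alpha U/4$. This proves (iv). □

From now on $F$ is this function, and the iterates converge to a zero $x_*$. Constants may depend on the run. We have $d_0>0$, and Proposition A.2(i) gives
$$0<\sigma_k\lesssim|F(x_k)|\le Md_k. \tag{A.1}$$

Let $l_k$ be the least nonnegative integer with $r_k:=2^{-l_k}\le d_k$. Since the $d_k$ are bounded, $d_k\le Cr_k$. We write $L_k,N_k,g_k$ for the corresponding objects of Lemma A.1. These scales depend on $x_*$, which is why Proposition A.2 was proved for all scales at once.

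We check that $\nu_k\gtrsim1$. If $d_k\le\delta_{k-1}/2$, then $x_k$ is at distance at least $\delta_{k-1}/2$ from all earlier points. A bump function then shows that $\sigma_k\ge\delta_{k-1}^{1+p}/C$. With (A.1), it follows in all cases that $\delta_k\gtrsim\delta_{k-1}^2$. Hence $\log(1/\delta_k)=O(2^k)$, so $l_k=O(2^k)$ and $\nu_k\gtrsim1$.

If $f(x_*)=0$ and $f'(x_*)=0$, then $|f(x)|\le[f]\,|x-x_*|^{1+p}$. For such $f$, Lemma A.1(ii) gives
$$|L_kf|\le CN_k[f]. \tag{A.2}$$

Let the columns of $T\in\mathbf R^{\bar n\times m}$ be an orthonormal basis of $\mathbf N(F'(x_*))$. Define
$$\Psi(x)=\bigl(1,\ F(x),\ T^T(x-x_*)\bigr)\in\mathbf R^{1+n+m},\qquad P_c=c\cdot\Psi\quad(c\in\mathbf R^{1+n+m}).$$
Then $[P_c]+\sup|P_c'|\le C|c|$. Put
$$h_k=\frac{L_k\Psi}{N_k},\qquad Q_k=I+\sum_{j=1}^kh_jh_j^T,\qquad\kappa_k=\Bigl(\frac{\det Q_k}{\det Q_{k-1}}\Bigr)^{1/2}.$$

**LEMMA A.3.** *For every $k\ge0$ and every $c$, there is an $f\in\mathbf X_k$ with the same value and gradient at $x_*$ as $P_c$, and with $\|f\|\le C^{k+1}(c^TQ_kc)^{1/2}$.*

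*Proof.* Let $f_0$ be $P_c$ times a fixed smooth, compactly supported function that equals one near $x_*$ and zero near $x_0$. Then $f_0\in\mathbf X_0$ and $\|f_0\|\le C|c|$. Define
$$f_j=f_{j-1}-\frac{f_{j-1}(x_j)}{N_j}\,g_j\in\mathbf X_j.$$
Each $g_j$ vanishes near $x_*$, so the value and gradient there do not change. By Lemma A.1(i),
$$f_{j-1}(x_j)=L_jf_{j-1}=N_j\,h_j\cdot c+L_j(f_{j-1}-P_c).$$
Now (A.2) gives $\|f_j\|\le C(\|f_{j-1}\|+|h_j\cdot c|+|c|)$. For $j\le k$, both $|h_j\cdot c|$ and $|c|$ are at most $(c^TQ_kc)^{1/2}$. Take $f=f_k$. □

**LEMMA A.4.** *For $k\ge1$ and every $c$,*
$$\kappa_k\lesssim\sigma_k/N_k,\qquad\kappa_k\lesssim d_k^{-p},\qquad|P_c(x_k)|\lesssim d_k^{1+p}(c^TQ_kc)^{1/2}. \tag{A.3}$$

*Proof.* We have
$$\kappa_k^2=1+h_k^TQ_{k-1}^{-1}h_k=1+\max\{(h_k\cdot c)^2:c^TQ_{k-1}c\le1\}.$$
Take such a $c$, and take $f\in\mathbf X_{k-1}$ from Lemma A.3, so that $|c|\le1$ and $\|f\|\lesssim1$. Then (A.2) gives
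$$N_k|h_k\cdot c|=|f(x_k)-L_k(f-P_c)|\lesssim\sigma_k+N_k.$$
Lemma A.1(iii) shows that $N_k\le C\sigma_k$. This proves the first bound.

For the same $c$ and $f$, (A.1) gives
$$|P_c(x_k)|\le|f(x_k)|+[f-P_c]\,d_k^{1+p}\lesssim d_k.$$
Hence $|P_c|\lesssim d_k$ on the ball $|x-x_k|\le r_k$. Lemma A.1(ii) yields $|h_k\cdot c|\lesssim d_k^{-p}$, which proves the second bound.

For the third, let $c$ be arbitrary and take $f\in\mathbf X_k$ from Lemma A.3. Since $f(x_k)=0$, we have $|P_c(x_k)|\le[f-P_c]\,d_k^{1+p}$. □

Let $\Sigma_k$ be the trailing $m\times m$ block of $Q_k^{-1}$. It measures how far the tangential derivatives remain undetermined after $k$ evaluations.

**PROPOSITION A.5.** *For $k>n$,*
$$d_k\,(\det\Sigma_k)^{1/2}\ge C^{-k^2}\prod_{j=1}^{k-n-1}d_j^p.$$

*Proof.* Let $A_k$ be the leading $(n+1)\times(n+1)$ block of $Q_k$, so that
$$A_k=I+\sum_{j=1}^k v_jv_j^T/N_j^2.$$
The Schur complement formula gives
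$$(\det\Sigma_k)^{1/2}=\frac{(\det A_k)^{1/2}}{\kappa_1\cdots\kappa_k}. \tag{A.4}$$
Put $H=N_{k-n}\cdots N_{k-1}$, and take $(\xi_0,\xi)$ from Proposition A.2(iii). We bound $\det A_k$ from below in two ways.

First, keep only the terms $k-n\le j\le k$ in $A_k$. Proposition A.2(iii) and the first bound in (A.3) give
$$(\det A_k)^{1/2}\ge\frac{|\det(v_{k-n},\dots,v_k)|}{HN_k}\gtrsim\frac{\kappa_k|\xi|}H.$$

Second, let $v=(1,F(x_k))/d_k^{1+p}$. By the third bound in (A.3), $vv^T\le C^kA_k$ as quadratic forms. We may therefore use $v$ in place of $v_k/N_k$. With the second bound in (A.3), this gives
$$(\det A_k)^{1/2}\gtrsim\frac{|\xi_0+\xi\cdot F(x_k)|}{Hd_k^{1+p}}\gtrsim\frac{\kappa_k|\xi_0+\xi\cdot F(x_k)|}{Hd_k}.$$

Since $|\xi_0|\le|\xi_0+\xi\cdot F(x_k)|+Md_k|\xi|$, the two estimates combine to
$$d_k(\det A_k)^{1/2}\gtrsim\kappa_k|\xi_0|/H.$$
Now $|\xi_0|=|\det(L_{k-n}F,\dots,L_{k-1}F)|$. This is the product of the distances of the columns from the spans of their predecessors. By Proposition A.2(ii), $|\xi_0|\gtrsim\sigma_{k-n}\cdots\sigma_{k-1}$. The first bound in (A.3) then gives
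$$d_k(\det A_k)^{1/2}\gtrsim\kappa_{k-n}\cdots\kappa_k.$$
These $n+1$ factors cancel in (A.4). Each remaining factor satisfies $\kappa_j\le C^jd_j^{-p}$, and the result follows. □

*Proof of Theorem 2.1.* Number eigenvalues in decreasing order. We first show that
$$\lambda_1(\Sigma_k)^{1/2}\lesssim\theta_k+d_k^p. \tag{A.5}$$
There is a $c$ with $c^TQ_kc=1$ whose last $m$ coordinates form a vector $c''$ of norm $\lambda_1(\Sigma_k)^{1/2}$. Take $f\in\mathbf X_k$ from Lemma A.3, so that $\|f\|\lesssim1$. The unit vector $\tau=Tc''/|c''|$ satisfies $f'(x_*)\tau=|c''|$. Its projection $\tau'$ onto $\mathbf N(B_k)$ satisfies $|\tau-\tau'|\le\theta_k$. Hence
$$|c''|\le|f'(x_k)\tau'|+\|f\|(\theta_k+d_k^p).$$
On $\mathbf N(B_k)$, the matrix $F'(x_k)-B_k$ has norm at most $M\theta_k+\gamma d_k^p$. Proposition A.2(iv) now gives (A.5).

The matrix $Q_k^{-1}-Q_{k+i}^{-1}$ has rank at most $i$, and so does $\Sigma_k-\Sigma_{k+i}$. By the minimax principle, $\lambda_{i+1}(\Sigma_k)\le\lambda_1(\Sigma_{k+i})$ for $0\le i<m$. Therefore
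$$(\det\Sigma_k)^{1/2}\lesssim\prod_{i=0}^{m-1}(\theta_{k+i}+d_{k+i}^p).$$
With Proposition A.5, this proves (2.1).

For (2.2), write $\delta=\delta_{k-\bar n}$. We may assume $d_k\le\delta$, since otherwise there is nothing to prove. Choose a nonzero $c=(c_0,\hat c)\in\mathbf R\times\mathbf R^{\bar n}$ orthogonal to the $\bar n$ vectors $h_{k-\bar n+1},\dots,h_k$. Scale it so that
$$\max\{|c_0|/\delta,\ |\hat c|\}=\delta^p.$$
For $1\le j\le k-\bar n$, we have $\delta\le d_j$. So on the ball $|x-x_j|\le r_j$,
$$|P_c|\le|c_0|+C|\hat c|d_j\le Cd_j^{1+p}.$$
Lemma A.1(ii) gives $|h_j\cdot c|\le C$ for these $j$, and thus $c^TQ_kc\le Ck$.

Take $f\in\mathbf X_k$ from Lemma A.3. Then $\|f\|\lesssim1$ and $f(x_*)=c_0$. Also $|f'(x_*)|$ is comparable to $|\hat c|$, because the rows of $F'(x_*)$ and $T^T$ together form a basis. From $f(x_k)=0$ we get
$$|c_0|\lesssim d_k(|\hat c|+d_k^p)\le\delta(|\hat c|+d_k^p).$$
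Consequently,
$$\delta^p\lesssim|\hat c|+d_k^p\lesssim|f'(x_k)|+d_k^p\lesssim E_k+d_k^p,$$
where the last step uses Proposition A.2(iv) with $\mathbf T=\mathbf R^{\bar n}$. □
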